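# Knowledge and Belief on Triangulated Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Sink proved that a simple axiom system, FULL, is complete for knowledge and belief in simplicial complexes. We prove completeness theorems in which the underlying space is prescribed. Let there be $n$ agents, and let $X$ be any compact connected piecewise linear manifold of dimension $n-1$. For $n\ge2$, FULL is already complete for the finite complexes obtained from triangulations of $X$ by identifying vertices, and so is its standard extension with common belief. Now let $n\ge3$. The triangulations themselves validate more, and one further scheme axiomatizes their logic. This logic is decidable, independent of $X$, and finitely axiomatizable exactly when $n=3$. Its standard extension with common belief is complete for $X$ exactly when $n\ge4$. Its further extension with common knowledge is complete for the class of all closed connected $(n-1)$-manifolds. The common knowledge logic of any single $X$, however, is $\Pi^0_1$-complete and so has no effective axiomatization.

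## 1 Introduction

In simplicial semantics a vertex is the local state of one agent, and a facet is a compatible choice of local states for all $n$ agents. An agent knows what holds at every facet around her vertex. Bjorndahl and Sink [1] added belief by giving each agent a subcomplex. Their main theorem says that a system called FULL is sound and complete for the resulting models.

That theorem gives no control over the shape of a countermodel. Yet shape is a principal reason for using complexes: the binary input complex of distributed computing is a sphere, and the standard protocols subdivide it [2]. Our aim is to prove completeness when the space is fixed in advance.

A small example shows that new principles appear. Take three agents and two triangles that meet only in their $a$-vertex, and make $p$ true in just one triangle. With $\varphi=\psi=p$, this refutes

$$K_a(K_b\varphi\leftrightarrow K_c\psi)\to(K_aK_b\varphi\vee K_a\neg K_b\varphi)\qquad(a,b,c\text{ distinct}).\tag{Agr}$$

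On a surface, Agr cannot fail. As we walk around the $a$-vertex, each step preserves the $b$-vertex or the $c$-vertex. So if $K_b\varphi$ and $K_c\psi$ agree all the way around, their common truth value never changes.

The two triangles form a *pinch*. We show that allowing pinches is enough to recover FULL, and that a generalization of Agr, called Link, captures the effect of forbidding them. Fix a compact connected piecewise linear (PL) manifold $X$ of dimension $n-1$.

- For $n\ge2$, FULL is complete for pinched triangulations of $X$, with or without the standard extension by common belief. This strengthens the completeness theorem of [1] in both the class of models and the language.
- For $n\ge3$, FULL plus Link is complete for triangulations of $X$. Finitely many axioms suffice if and only if $n=3$. The extension by common belief is complete if and only if $n\ge4$.
- For $n\ge3$, the further extension by common knowledge is complete for all closed connected manifolds taken together. No effective system is sound and complete for that language on $X$ alone.

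The main obstacle is that giving one vertex the facets it needs creates new vertices with needs of their own. We handle this with two constructions. One pushes the unfinished vertices away from the point of evaluation. The other closes the process into finite cycles.

Manifolds have been discussed in simplicial epistemic logic before [2], and other classes of complexes have been axiomatized [4, 5, 16]. We know of no earlier completeness theorem for triangulations of a manifold. Section 7 compares these works and records the methods we borrow.

Section 2 introduces the models and axioms, and Section 3 reduces completeness to a problem about labelling facets by worlds. Section 4 solves that problem. Section 5 derives the completeness theorem, and Section 6 establishes its limits.

## 2 Semantics on Manifolds

Let $Ag$ be a set of $n\ge2$ agents. (With one agent, every simplicial model validates $p\to K_ap$, so FULL is incomplete.) Unless we say otherwise, a **complex** is a finite nonempty simplicial complex with vertices colored by agents, such that every facet has exactly one vertex of each color. A **ridge** is a face with $n-1$ vertices, so it has one **missing color**.

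A complex is a **manifold** if the link of each vertex is a PL sphere or a PL ball of dimension $n-2$. The vertex is then called **interior** or **boundary**, respectively. A manifold is **closed** if all its vertices are interior. We use standard facts of PL topology from [14].

Throughout, $X$ is a compact connected PL manifold of dimension $n-1$, possibly with boundary. A **triangulation** of $X$ is a complex PL homeomorphic to $X$. For example, one can take a barycentric subdivision and color barycenters by dimension. A **pinched triangulation** is obtained from a triangulation by identifying some vertices of equal color, without identifying any two edges. For $n\ge3$ it is still a pseudomanifold, and hence a "manifold" in the weaker sense of [2].

Following [1], a **belief model** on a complex $S$ consists of a valuation of the atoms at the facets and a subcomplex $S_a$ for each agent. Each $S_a$ must be generated by facets of $S$ and contain every $a$-vertex. At a facet with $a$-vertex $x$:

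- $K_a\varphi$ holds if $\varphi$ holds at every facet of $S$ containing $x$;
- $B_a\varphi$ holds if $\varphi$ holds at every facet of $S_a$ containing $x$.

These operators and the Boolean connectives form the language $\mathcal L_0$. For nonempty $A\subseteq Ag$ and $\Box\in\{K,B\}$, the formula $C^\Box_A\varphi$ says that $\varphi$ holds after every nonempty finite sequence of $\Box_a$-steps with agents $a\in A$. The language $\mathcal L_1$ adds **common belief** $C^B_A$ to $\mathcal L_0$, and $\mathcal L_2$ further adds **common knowledge** $C^K_A$. A formula is **valid** on a class of complexes if it holds at every facet of every belief model on them. Completeness always means that every valid formula is provable.

The system $\mathsf{FULL}_0$ is the system FULL of [1]. It consists of S5 for each $K_a$, KD45 for each $B_a$, and

$$K_a\varphi\to B_a\varphi,\qquad B_a\varphi\to K_aB_a\varphi,\qquad \neg B_a\varphi\to K_a\neg B_a\varphi.$$

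Write $E^\Box_A\varphi$ for $\bigwedge_{a\in A}\Box_a\varphi$. The systems $\mathsf{FULL}_1$ and $\mathsf{FULL}_2$ extend these schemes to $\mathcal L_1$ and $\mathcal L_2$. For each common operator in the language, they add the usual axiom and rule:

$$C^\Box_A\varphi\to E^\Box_A(\varphi\wedge C^\Box_A\varphi),\qquad
\frac{\chi\to E^\Box_A(\varphi\wedge\chi)}{\chi\to C^\Box_A\varphi}.$$

A **profile** is a conjunction $\theta=\bigwedge_{b\in Ag}\theta_b$ in which each $\theta_b$ is a Boolean combination of formulas $K_b\psi$ and $B_b\psi$. Profiles $\theta$ and $\eta$ are **far apart** if $\theta_b\wedge\eta_b$ is propositionally inconsistent for at least two agents $b$. Our new scheme is

$$K_a(\Theta_0\vee\Theta_1)\to(K_a\Theta_0\vee K_a\Theta_1),\tag{Link}$$

where $\Theta_0$ and $\Theta_1$ are finite, possibly empty, disjunctions of profiles, and each disjunct of $\Theta_0$ is far apart from each disjunct of $\Theta_1$. Let $\mathsf{MAN}_k$ be $\mathsf{FULL}_k$ together with Link. Taking $\Theta_0=K_b\varphi\wedge K_c\psi$ and $\Theta_1=\neg K_b\varphi\wedge\neg K_c\psi$ derives Agr.

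## 3 Connection to Relational Semantics

A **relational model** $\mathcal N$ has a set $W$ of worlds and a valuation. For each agent it also has an equivalence relation $R_a$ and a set $W_a\subseteq W$ meeting every $R_a$-class. At $w$, knowledge quantifies over the class $[w]_a$, and belief quantifies over $Q_a(w)=[w]_a\cap W_a$. This is a rewriting of the definition in [1]. The facets of any belief model form a relational model.

Worlds $w,u$ are **$i$-adjacent** if $wR_bu$ for all $b\ne i$, and **adjacent** if this holds for some $i$. Call $\mathcal N$ **locally connected** if, for each $a$, any two worlds of an $R_a$-class are joined by a chain of adjacent worlds within that class. Each step of such a chain is $i$-adjacent for some $i\neq a$.

**Proposition 3.1.** *$\mathsf{FULL}_k$ is sound for relational models, and $\mathsf{MAN}_k$ is sound for locally connected ones. For $n\ge3$, every belief model on a manifold is locally connected.*

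*Proof.* Soundness of $\mathsf{FULL}_k$ is routine. In a profile, $\theta_b$ has constant truth value on each $R_b$-class. Hence, in an instance of Link, a $\Theta_0$-world is never equal or adjacent to a $\Theta_1$-world. A connected class covered by these two kinds of worlds contains only one kind.

For the last claim, any two facets of a PL ball or sphere of positive dimension are joined by a chain of facets meeting in codimension one. Apply this to the link of a vertex. ∎

**Proposition 3.2.** *Every $\mathsf{FULL}_k$-consistent formula $\varphi$ is satisfiable in a finite relational model, of size computably bounded in terms of $\varphi$. The model can be taken locally connected if $\varphi$ is $\mathsf{MAN}_k$-consistent, or if $n=3$ and $\varphi$ is consistent in $\mathsf{FULL}_k+\mathrm{Agr}$.*

*Proof.* Let $\Sigma$ be the least set that contains $\varphi$, is closed under subformulas, and contains $\Box_a(\psi\wedge C^\Box_A\psi)$ for all $a\in A$ whenever it contains $C^\Box_A\psi$. This set is finite. The worlds are the traces $\bar\Gamma=\Gamma\cap\Sigma$ of maximal consistent sets $\Gamma$ of the system in question, with the evident valuation. Put $w\in W_a$ if $B_a\psi\in w$ always implies $\psi\in w$. Write $w\approx_au$ if $w$ and $u$ contain the same formulas of the forms $K_a\psi$ and $B_a\psi$.

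For $\mathsf{FULL}_k$, let $R_a$ be $\approx_a$. In the other cases, call $w,u$ *near* if $w\approx_bu$ for all but at most one $b$. Let $wR_au$ mean that a chain of near pairs joins $w$ to $u$ inside one $\approx_a$-class. If $w,u$ are near and $w\approx_bu$, then $wR_bu$. So near worlds are adjacent, and the model is locally connected.

We claim:

$$\text{if }\{\psi:K_a\psi\in\Gamma\}\subseteq\Delta,\text{ then }\bar\Gamma R_a\bar\Delta.\tag{1}$$

Introspection gives $\bar\Gamma\approx_a\bar\Delta$, which settles the case of $\mathsf{FULL}_k$. Otherwise, split the $\approx_a$-class of $\bar\Gamma$ into $\alpha_0=[\bar\Gamma]_a$ and the remainder $\alpha_1$. No member of $\alpha_0$ is near a member of $\alpha_1$. Let $\theta_b(u)$ be the conjunction that asserts the formulas $K_b\psi,B_b\psi\in\Sigma$ lying in $u$ and denies the others.

Given Link, put $\Theta_j=\bigvee_{u\in\alpha_j}\bigwedge_b\theta_b(u)$. These disjunctions meet its side condition. Every $\Delta$ as in (1) contains $\Theta_0\vee\Theta_1$, so $K_a(\Theta_0\vee\Theta_1)\in\Gamma$. Since $\Theta_1\notin\Gamma$, Link and factivity give $K_a\Theta_0\in\Gamma$. Thus $\Theta_0\in\Delta$, and so $\bar\Delta\in\alpha_0$.

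Given Agr and $Ag=\{a,b,c\}$, put $\beta=\bigvee_{u\in\alpha_0}\theta_b(u)$ and $\gamma=\bigvee_{u\in\alpha_0}\theta_c(u)$. By introspection and factivity, these are provably equivalent to $K_b\beta$ and $K_c\gamma$. A member of $\alpha_1$ differs from each member of $\alpha_0$ for both $b$ and $c$. So for every $\Delta$ as in (1), the conditions $\beta\in\Delta$, $\gamma\in\Delta$ and $\bar\Delta\in\alpha_0$ are equivalent. Hence $K_a(K_b\beta\leftrightarrow K_c\gamma)\in\Gamma$. As $\beta\in\Gamma$, Agr gives $K_a\beta\in\Gamma$. This proves (1).

From (1), the axiom $K_a\psi\to B_a\psi$ and the KD45 theorem $B_a(B_a\psi\to\psi)$, we obtain:

$$\text{if }\{\psi:B_a\psi\in\Gamma\}\subseteq\Delta,\text{ then }\bar\Delta\in Q_a(\bar\Gamma).\tag{2}$$

Axiom D provides such a $\Delta$, so $W_a$ meets every class.

Finally, we show by induction that a formula of $\Sigma$ is true at $w$ exactly when it belongs to $w$. By construction, $\Box_a\psi\in w$ puts $\psi$ in every $\Box_a$-successor of $w$. If $\Box_a\psi\notin w$, then (1) or (2) supplies a successor omitting $\psi$.

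If $C^\Box_A\psi\in w$, the fixed-point axiom puts both $\psi$ and $C^\Box_A\psi$ in every successor for $a\in A$, and we iterate. Conversely, let $\chi$ be the disjunction of the complete $\Sigma$-descriptions of the worlds where $C^\Box_A\psi$ is true. By (1), (2) and the inductive hypothesis, every maximal consistent set containing $\chi$ contains $E^\Box_A(\psi\wedge\chi)$. The rule therefore proves $\chi\to C^\Box_A\psi$, as required. ∎

We next describe how to transfer truth from a finite relational model $\mathcal N$ to a complex. A **labelling** assigns a world $\lambda(F)$ to each facet $F$. A vertex **sees** the labels of the facets containing it. An $a$-vertex $x$ is **coherent** if the worlds it sees lie in one $R_a$-class, denoted $[x]$. It is **exact** if it moreover sees all of $[x]$. A labelling is coherent if all vertices are.

A set $U$ of exact vertices is **saturated** if, for each $x\in U$ and $u\in[x]$, some facet $F$ with $x\in F\subseteq U$ has label $u$. A **tower** of height $r$ is a sequence $U_0\subseteq\dots\subseteq U_r$ of sets of exact vertices such that, for $j<r$, every facet meeting $U_j$ is contained in $U_{j+1}$. It is saturated if every $U_j$ is. It is **based at** $w$ if some facet contained in $U_0$ has label $w$.

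**Proposition 3.3.** *Suppose $\mathcal N,w\models\varphi$, where $\varphi$ has modal depth at most $r$, and let $S$ be a labelled complex. Then $\varphi$ is satisfiable in a belief model on $S$ in each of these cases:*

1. *$\varphi\in\mathcal L_0$, and $S$ has a tower of height $r$ based at $w$;*
2. *$\varphi\in\mathcal L_1$, and $S$ has a saturated tower of height $r$ based at $w$;*
3. *$\varphi\in\mathcal L_2$, every vertex is exact, and some facet has label $w$.*

*Proof.* Pull the valuation back along $\lambda$. In the first two cases, let $F$ be a facet with $a$-vertex $x$. If $x\notin U_r$, put $F$ in $S_a$. If $x\in U_r$, put $F$ in $S_a$ when $\lambda(F)\in W_a$ and, in case 2, $F$ is also contained in the first $U_j$ that contains $x$. The labels of the $S_a$-facets at $x\in U_r$ are then exactly $[x]\cap W_a$, which is nonempty. So we have a belief model.

We show by induction on $\psi$ that a facet $F\subseteq U_j$ agrees with $\lambda(F)$ on every $\psi$ of depth at most $r-j$. For $K_a$ and $B_a$, the successors of $F$ lie in $U_{j+1}$, and their labels are exactly the successors of $\lambda(F)$. In case 2, belief successors even lie in $U_j$. So belief paths from $F$ stay in $U_j$, and their images are exactly the belief paths from $\lambda(F)$. This handles $C^B_A$.

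In case 3, let $S_a$ be generated by the facets with labels in $W_a$. Then $\lambda$ is a bounded morphism for all knowledge and belief relations, so it preserves $\mathcal L_2$. ∎

## 4 Gluing and Capping

This section involves no formulas. Fix a finite relational model $\mathcal N$.

To **subdivide** a face $\sigma$ with at least two vertices, add a new vertex $x'$ of the same color for each $x\in\sigma$. Then replace every facet $F\supseteq\sigma$ by the facets

$$(F\setminus\tau)\cup\{x':x\in\tau\},\qquad\emptyset\ne\tau\subseteq\sigma.$$

This is Fisk's balanced stellar subdivision (see [8, §2.5]), and it preserves PL type. The faces removed are those containing $\sigma$. Every new face contains a new vertex, and the new vertices lie in the relative interior of $\sigma$. If the new facets inherit their labels, a coherent labelling stays coherent.

A **seam** in a complex $T$ is a pair $(\sigma,\tau)$ of nonempty faces with the same colors. Given seams $(\sigma_j,\tau_j)$ for $1\le j\le m$, the **seam graph** is a multigraph on the vertices of $T$. It has an edge of index $j$ from each vertex of $\sigma_j$ to the vertex of $\tau_j$ of the same color. Gluing the seams directly might identify other faces by accident. Passing to several copies of $T$ prevents this.

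**Lemma 4.1.** *Suppose the seam graph is a forest. There are a finite group $G$ and elements $g_j\in G$ such that the complex $T^*$, obtained from $T\times G$ by identifying each $\sigma_j\times\{g\}$ with $\tau_j\times\{gg_j\}$, has these properties.*

1. *Each vertex $z$ of $T^*$ is formed from exactly one copy of each vertex in one tree of the forest.*
2. *Two faces become equal only if a sequence of seam identifications carries one onto the other.*
3. *The link of $z$ is the disjoint union of the links in $T$ of the vertices of its tree, with $\sigma_j\setminus\{x\}$ glued to $\tau_j\setminus\{y\}$ for each edge $x\to y$ of index $j$ in that tree.*

*Proof.* Free groups are residually finite. So we can choose $G$ and the $g_j$ such that distinct reduced words of length at most $m$ have distinct values. Each tree has a single color, and hence at most one edge of each index. A path in it therefore spells a reduced word of length at most $m$. The vertices $(x,g)$ and $(y,h)$ are identified exactly when there is a path from $x$ to $y$ and its word has value $g^{-1}h$. This gives 1.

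Suppose $\sigma\times\{g\}$ and $\tau\times\{h\}$ become equal. The paths between corresponding vertices all have value $g^{-1}h$, so they all spell the same word. If it is empty, the faces were already equal. If its first letter has index $j$, then $\sigma\subseteq\sigma_j$ or $\sigma\subseteq\tau_j$, according to the sign of that letter. Move the whole face across this seam and repeat. This proves 2. Applied to the faces containing $z$, the same argument proves 3. ∎

If $T$ is coherently labelled and the seams join vertices with the same class, then $z$ is coherent and sees everything seen in its tree.

The second construction finishes a boundary vertex without changing the topology. We call it **capping**.

**Lemma 4.2.** *Let $n\ge3$ and let $\mathcal N$ be locally connected. Let $x$ be a boundary vertex of a coherently labelled manifold $H$. Then $H$ extends to a coherently labelled manifold $H'$, PL homeomorphic to $H$, in which $x$ is exact. The interior vertices of $H'$ are $x$ and those of $H$, and the latter gain no new facets.*

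*Proof.* Let $x$ have color $a$. Its link $D$ is a ball of dimension $n-2$. Take a copy $D'$ of $D$, and give each facet $\rho$ the label $\lambda(\rho\cup\{x\})$.

As long as $D'$ has an interior face whose vertices all lie on the boundary, subdivide that face, with inherited labels. Each step reduces the number of such faces and leaves the boundary unchanged. Eventually every interior face has an interior vertex.

Next, suppose that a facet $\rho$ of $D'$ has label $w$, and that $u\in[x]$ is $i$-adjacent to $w$ with $i\ne a$. Subdivide $\rho$. Give label $u$ to the new facets containing the new $i$-vertex, and label $w$ to the other new facets. Both labels occur, since $|\rho|\ge2$. On the new facets, the old $i$-vertex sees only $w$ and the new one sees only $u$. For every other color, $w$ and $u$ lie in the same class. So coherence is preserved, and old vertices keep their classes. By local connectedness, finitely many such steps make every world of $[x]$ occur in $D'$.

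Identify $\partial D'$ with $\partial D$ and put $H'=H\cup(x*D')$. Every interior face of $D'$ has a vertex outside $H$, so the cone $x*D'$ meets $H$ exactly in $x*\partial D$. We have thus attached an $(n-1)$-ball along an $(n-2)$-ball lying in both boundaries, which preserves PL type. In the boundary, $x*\partial D$ is replaced by $D'$. The remaining claims follow. ∎

A **handlebody** is a ball or a boundary connected sum of finitely many copies of $S^1\times B^{n-2}$. For $n\ge4$, these are exactly the compact connected orientable $(n-1)$-manifolds built from handles of index 0 and 1.

**Lemma 4.3.** *For $n\ge3$, every complex $H$ that is a handlebody is a colored subcomplex of a triangulation of $X$. No facet outside $H$ contains an interior vertex of $H$.*

*Proof.* Embed $H$ in the standard way inside a ball in the interior of $X$. Triangulate the closure of its complement, without colors, so as to induce a subdivision of $\partial H$. Insert a collar $\partial H\times[0,1]$ between the two pieces, with the original triangulation at one end and its subdivision at the other. Triangulate the prisms $\sigma\times[0,1]$, in order of increasing dimension, as cones over their boundaries. This gives an uncolored triangulation of $X$ containing $H$.

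Now apply the following result of Izmestiev, Klee and Novik [8, Theorem 3.1]. A proper $n$-coloring of a subcomplex of an $(n-1)$-dimensional simplicial complex extends to a proper $n$-coloring of some stellar subdivision that leaves the subcomplex intact. The last claim holds because $H$ is a neighborhood in $X$ of each of its interior vertices. ∎

Common belief requires saturated sets. In dimension at least three they fit inside handlebodies. By the label of a boundary ridge we mean the label of its unique facet.

**Lemma 4.4.** *Let $n\ge4$ and let $\mathcal N$ be locally connected. There are a coherently labelled complex $Z$ and a saturated set of its vertices, called the core, such that:*

1. *each component of $Z$ is a handlebody with no interior vertices;*
2. *every world labels a facet contained in the core;*
3. *for all $w$ and all $a\ne i$, some boundary ridge with label $w$ and missing color $i$ has its $a$-vertex in the core.*

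*Proof.* Recall that a *stacked ball* is built from a simplex by repeatedly gluing a simplex with one new vertex to a boundary face of codimension one. Its vertex links are stacked balls, and its faces of codimension at least two lie in its boundary. Gluing two stacked balls along a boundary face of codimension one gives a stacked ball.

For each agent $a$ and each $R_a$-class $\alpha$, we build a separate stacked ball $T_\alpha$. Start with one facet labelled in $\alpha$, and call its $a$-vertex $x_\alpha$. The permitted move takes a boundary ridge through $x_\alpha$, with label $w$ and missing color $i$. It glues on a facet whose label lies in $\alpha$ and is $i$-adjacent to $w$, possibly $w$ itself. This preserves coherence.

The new facet has a boundary ridge through $x_\alpha$ for each of the $n-2\ge2$ missing colors other than $a$ and $i$. So moves with constant label can multiply such ridges and give them any missing color other than $a$. By local connectedness, further moves can give them any label in $\alpha$. Produce two such ridges, called *ports*, for each label $w\in\alpha$ and each missing color $i\ne a$. Then prolong each port by $n-1$ moves with constant label, cycling through the colors other than $a$. The resulting ports have the same labels and missing colors, and they meet pairwise only in $x_\alpha$.

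Let $T$ be the disjoint union of the balls $T_\alpha$ and one facet $F_w$ with label $w$ for each world $w$. Fix a permutation $a\mapsto a^+$ of $Ag$ without fixed points. For each $w$ and $a$, make a seam between the ridge of $F_w$ missing $a^+$ and a port of $T_{[w]_a}$ with that label and missing color. No ridge is used twice. In the seam graph, the vertices of $T_\alpha$ other than $x_\alpha$ have degree at most one. Deleting them leaves disjoint stars centered at the vertices $x_\alpha$. So the seam graph is a forest, and Lemma 4.1 applies.

Every vertex link of $T^*$ is a stacked ball. Thus $T^*$ is a manifold whose $(n-3)$-skeleton lies in its boundary. Let $Z$ be its orientation double cover, with colors and labels pulled back. Since the $(n-3)$-skeleton of $Z$ lies in the boundary, removing an open regular neighborhood of it preserves PL type. What remains consists of truncated facets, which are balls, glued along disjoint truncated ridges. This proves 1.

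Let the core consist of the vertices of all copies of the facets $F_w$. Each core vertex is a copy of some $x_\alpha$. By Lemma 4.1 it lies on a copy of $F_u$ for every $u\in\alpha$. So the core is saturated and 2 holds. The unused ports give 3. ∎

**Theorem 4.5.** *Let $\mathcal N$ be a finite relational model, $w_0\in W$, and $r\ge0$.*

1. *For $n\ge2$, some labelled pinched triangulation of $X$ has a saturated tower of height $r$ based at $w_0$.*
2. *If $n\ge3$ and $\mathcal N$ is locally connected, some labelled triangulation of $X$ has a tower of height $r$ based at $w_0$. For $n\ge4$ the tower can be taken saturated.*
3. *If $n\ge3$ and $\mathcal N$ is locally connected, some labelled closed connected manifold has only exact vertices and a facet with label $w_0$.*

*Proof.* **Part 1.** Start with a facet and subdivide it. Then subdivide the facet formed by the new vertices, and continue for $r+2$ steps in all. Call the result a *well*. Its vertices form layers, numbered from $0$ (the innermost facet) to $r+2$ (the original vertices). Edges join equal or consecutive layers.

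Take one well for each world $w$, with constant label $w$. For each $a$ and each $R_a$-class, link the innermost $a$-vertices of the corresponding wells in a path of one-vertex seams. Lemma 4.1 gives a union of wells $Y$ in which no edges have been identified. Its layer-0 vertices form a saturated set, which we again call the core. The core contains a facet with each label.

Begin with $Y$, and let $U_0$ be its core. Given $U_j$ with $j<r$, consider each vertex $x\notin U_j$ adjacent to $U_j$. It belongs to only one well, so it is coherent. Attach a fresh copy of $Y$ by identifying $x$ with a core vertex of the same color and class. Let $U_{j+1}$ be $U_j$ together with all the new cores. Vertices of $U_j$ gain no facets, and all their neighbors lie in $U_{j+1}$. So we obtain a saturated tower based at $w_0$.

The resulting complex comes from finitely many disjoint wells by identifying vertices in layers at most $r$, with no edges identified. Substitute these wells for distinct facets in a sufficiently large triangulation of $X$, and label the other facets arbitrarily. This is again a triangulation of $X$. Now make the same vertex identifications. A face meeting a layer numbered at most $r$ lies in a well and avoids its outermost layer. So again no edges are identified, and the tower is unchanged.

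**Part 2.** Let $H_{-1}$ be one facet with label $w_0$. For $j=0,\dots,r$, let $U_j$ be the vertex set of $H_{j-1}$, and obtain $H_j$ by capping each boundary vertex of $H_{j-1}$ in turn. By Lemma 4.2, $H_j$ is a ball with set of interior vertices $U_j$. These vertices are exact and gain no facets later, so the $U_j$ form a tower. Embed $H_r$ by Lemma 4.3 and label the remaining facets arbitrarily.

For $n\ge4$, start instead with a component of $Z$ whose core contains a facet labelled $w_0$. Let $U_0$ be that core, and cap its vertices to obtain $H_0$. Suppose that $H_j$ is a coherently labelled handlebody whose interior vertices form the saturated set $U_j$.

For each boundary vertex $x$ of $H_j$ in turn, choose a boundary ridge through $x$ in the current complex. By Lemma 4.4(3), we can glue a fresh copy of a component of $Z$ to this ridge, along an equally labelled ridge, so that $x$ becomes a core vertex. This is a boundary connected sum. It yields a coherently labelled handlebody and creates no interior vertices.

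Let $U_{j+1}$ be $U_j$ together with the new cores, and cap the vertices of those cores to obtain $H_{j+1}$. Then $U_{j+1}$ is saturated, contains every vertex of $H_j$, and is the set of interior vertices of $H_{j+1}$. After $r$ steps, apply Lemma 4.3 as before.

**Part 3.** A *block* is the boundary of a cross-polytope. It is a sphere with vertices $(b,0),(b,1)$ for $b\in Ag$. For each $I\subseteq Ag$ it has a facet $F_I$, which uses $(b,1)$ exactly when $b\in I$. For $i$-adjacent $w,u$, let $O(w,u,i)$ be the block in which $F_I$ has label $u$ if $i\in I$, and label $w$ otherwise. This labelling is coherent. Let $O(w)$ be the block with constant label $w$.

We build a disjoint union of blocks with seams between equally labelled facets. No facet will be used twice, and the seam graph will remain a forest. Call a facet *free* if it is in no seam.

Given a free facet $F$ with label $w$, we may add a block $O(w)$ with seams $(F,F_{\{a\}})$ and $(F_\emptyset,F_{Ag})$, where $a$ is any agent. This creates no cycle and no new tree. It supplies $2^n-3\ge5$ free *twins* of $F$, meaning facets with the same label and with vertices in the same trees. We may therefore use twins of a facet as often as we like while always keeping one free.

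First, for every $w$, add a block $O(w)$ with the seam $(F_\emptyset,F_{Ag})$, and let $F^w$ be one of its free facets. Its vertices form $n$ trees $t(w,a)$.

Second, for each $w$ and $a$, choose a chain $w=u_0,\dots,u_l$ in $[w]_a$ that visits the whole class, with $u_s$ being $i_s$-adjacent to $u_{s+1}$ and $i_s\neq a$. Put $E_0=F^w$. For each $s<l$, add $O(u_s,u_{s+1},i_s)$, make a seam between its facet $F_\emptyset$ and a twin of $E_s$, and let $E_{s+1}$ be its facet $F_{\{i_s\}}$. The $a$-vertex of every $E_s$ lies in $t(w,a)$. So this tree sees all of $[w]_a$ on free facets. Each block $O(u_s,u_{s+1},i_s)$ contributes $n$ new trees, one for each vertex of its facet $F_{Ag}$.

Third, for each of these blocks, make a seam between its facet $F_{Ag}$ and a twin of $F^{u_{s+1}}$. Each new tree is thereby attached exactly once to one of the original trees. The seam graph is still a forest, and each tree now sees its whole class on free facets.

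Apply Lemma 4.1 and delete the glued facets, keeping their proper faces. Every vertex link is a connected sum of spheres along a tree, and hence a sphere. So the result is a closed manifold with only exact vertices. Take a component containing a facet with label $w_0$. ∎

## 5 Soundness and Completeness

**Theorem 5.1.** *Let $X$ be a compact connected PL manifold of dimension $n-1$.*

1. *For $n\ge2$, $\mathsf{FULL}_0$ and $\mathsf{FULL}_1$ are sound and complete for the pinched triangulations of $X$.*
2. *For $n\ge3$, $\mathsf{MAN}_0$ is sound and complete for the triangulations of $X$.*
3. *For $n\ge4$, $\mathsf{MAN}_1$ is sound and complete for the triangulations of $X$.*
4. *For $n\ge3$, $\mathsf{MAN}_2$ is sound and complete for the class of all closed connected manifolds of dimension $n-1$.*

*All these systems are decidable. When $n=3$, Link may be replaced by Agr.*

*Proof.* Soundness is Proposition 3.1. Let $\varphi$ be consistent, of modal depth $r$. Proposition 3.2 satisfies it at a world $w_0$ of a finite model, which is locally connected in parts 2–4. Theorem 4.5 supplies a labelled complex of the required kind, and Proposition 3.3 satisfies $\varphi$ on it. For $n=3$ the same argument applies with Agr. Decidability follows from Proposition 3.1 and the size bound in Proposition 3.2. ∎

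Part 1 implies the completeness assertion of [1, Theorem 5.1] for $n\ge2$, since it finds countermodels within a smaller class. The proof in [1] also treats infinite sets of premises, which we do not claim for our classes of finite models.

Although a manifold constrains knowledge, it often imposes no constraint on belief alone.

**Corollary 5.2.** *Let $\varphi$ contain no knowledge operators. Suppose that $\varphi\in\mathcal L_0$ and $n\ge3$, or that $\varphi\in\mathcal L_1$ and $n\ge4$. If $\varphi$ is satisfiable in a relational model, then it is satisfiable on a triangulation of $X$.*

*Proof.* By Propositions 3.1 and 3.2, take a finite model. For each tuple $(\alpha_a)_{a\in Ag}$ of classes, add a new world that belongs to these classes and to no $W_a$. Truth of $\varphi$ at the old worlds is unchanged. Each old world is adjacent to the new world for its own tuple, and the new worlds in any class are connected by changing one coordinate at a time. So the model is locally connected. Apply Theorem 4.5(2) and Proposition 3.3. ∎

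## 6 Limits of Axiomatization

Theorem 5.1 uses an infinite family of axioms for $n\ge4$, excludes surfaces in part 3, and lets the manifold vary in part 4. We show that all three features are necessary.

Call a logic in $\mathcal L_0$ **finitely axiomatizable** if it is generated from finitely many formulas by substitution, modus ponens and necessitation.

**Proposition 6.1.** *For $n\ge3$, $\mathsf{MAN}_0$ is finitely axiomatizable if and only if $n=3$.*

*Proof.* For $n=3$, use Agr. Otherwise fix distinct agents $a,b,c,d$. For $m\ge2$, define a complex $T_m$ with:

- $a$-vertices $x,x'$;
- $b$-vertices $1,\dots,m,\beta_0,\beta_1$;
- $c$-vertices $z_{st}$ for $1\le s<t\le m$;
- $d$-vertices $\delta_0,\delta_1$;
- one vertex of each remaining color.

Every choice of one vertex per color that includes $x'$ is a facet. The facets containing $x$ are those whose $(b,c,d)$-part has one of the forms

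$$(s,z_{st},\delta_0),\quad(\beta_0,z_{st},\delta_0),\quad(t,z_{st},\delta_1),\quad(\beta_1,z_{st},\delta_1).$$

Let every belief subcomplex be $T_m$. Under adjacency, the facets at $x$ form exactly two components, distinguished by $\delta_0$ and $\delta_1$. A valuation that names each vertex by an atom therefore refutes an instance of Link.

Let $\varphi$ be a theorem of $\mathsf{MAN}_0$ with $l$ subformulas, let $m>2^l$, and take any valuation on $T_m$. Some $b$-vertices $s<t$ agree on all subformulas of $\varphi$ beginning with $K_b$ or $B_b$. Merge their two classes in the associated relational model. By induction, this changes the truth of no subformula of $\varphi$.

The merger connects the two components at $x$. The class of $x'$ is a full product, and hence connected. In any other class, each facet containing $x$ is adjacent to one containing $x'$, and those containing $x'$ form a product. So the merged model is locally connected, and $\varphi$ holds throughout it. Hence $\varphi$ held throughout the original model.

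Thus any finite set of theorems holds on some $T_m$ under all valuations. So do all its consequences under the three rules, but some instance of Link does not. ∎

**Proposition 6.2.** *For $n=3$, $\mathsf{MAN}_1$ is incomplete for the triangulations of every compact connected surface $X$.*

*Proof.* By Euler's formula, there is an $m$ such that every nonempty finite simple graph embedded in $X$ has a vertex of degree less than $m$. On $W=\{1,\dots,m\}^2$, let $a$ know the first coordinate, let $b$ know the second, and let $c$ know neither. Let belief equal knowledge. This model is locally connected. Name the values of the first coordinate by pairwise contradictory Boolean formulas $\alpha_s$, and those of the second likewise by formulas $\beta_s$. Then

$$\chi=C^B_{\{a,b\}}\bigwedge_{s=1}^m(\neg B_a\neg K_b\beta_s\wedge\neg B_b\neg K_a\alpha_s)$$

holds in this model, so $\neg\chi$ is not a theorem.

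Suppose $\chi$ holds at a facet of a triangulation of $X$. Consider the graph formed by the $ab$-edges of the facets reachable from it by one or more belief steps of $a$ and $b$. Each $a$-vertex of this graph has, for every $s$, a neighbor at which $K_b\beta_s$ holds. These $m$ neighbors are distinct. Symmetrically, each $b$-vertex has degree at least $m$. This is impossible, so $\neg\chi$ is valid on the triangulations of $X$. ∎

Common knowledge reaches every facet of a connected complex. This lets a formula describe a map defined on the whole space.

**Theorem 6.3.** *For $n\ge3$ and every compact connected PL manifold $X$ of dimension $n-1$, the set of $\mathcal L_2$-formulas valid on the triangulations of $X$ is $\Pi^0_1$-complete. In particular, it is not recursively enumerable. This holds already for formulas without belief operators.*

*Proof.* By Alexander's theorem, any two triangulations of $X$ are related by stellar subdivisions and their inverses, ignoring colors (see [8, Theorem 2.1]). So the triangulations can be enumerated, and satisfiability is recursively enumerable. For hardness we reduce from triviality of finitely presented groups, which is $\Sigma^0_1$-complete by the Adian–Rabin construction (see [12]).

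*The formula.* Let $Y$ be a finite connected uncolored simplicial complex with base vertex $y_0$. Take finitely many closed walks at $y_0$ that generate $\pi_1(Y,y_0)$, allowing consecutive vertices of a walk to be equal. Use an atom $q$, and atoms $p_{e,y}$ for agents $e$ and vertices $y$ of $Y$. Let $\mathit{Map}$ assert that:

- for each $e$, exactly one $p_{e,y}$ holds;
- $p_{e,y}\to K_ep_{e,y}$ for all $e,y$;
- the vertices $y$ for which some $p_{e,y}$ holds form a face of $Y$.

Fix distinct agents $a,b$, and write $\hat K$ for $\neg K\neg$. For each chosen walk $\ell=(y_0,\dots,y_l)$, put $\psi^\ell_l=q$ and

$$\psi^\ell_t=\hat K_a\big((p_{b,y_t}\vee p_{b,y_{t+1}})\wedge\hat K_b(p_{a,y_{t+1}}\wedge\psi^\ell_{t+1})\big)\qquad(t<l).$$

Let

$$\varphi=q\wedge C^K_{Ag}\Big(\mathit{Map}\wedge\big(q\to p_{a,y_0}\wedge\textstyle\bigwedge_\ell\psi^\ell_0\big)\Big).$$

Before forming $\varphi$, we pad the walks by repeating $y_0$. We do this so that some triangulation $T$ of $X$ contains a wedge $R$ of cycles, one for each walk and of the same length. The padding can be computed. Indeed, after enough barycentric subdivisions, a corner of a 2-simplex lies in as many triangles as we need that meet only there, and each further subdivision doubles the lengths of their boundaries.

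*Claim 1: if $Y$ is simply connected, then $\varphi$ is satisfiable on a triangulation of $X$.*

The walks define a simplicial map $R\to Y$. It is null-homotopic, so it extends continuously over $T$. Zeeman's relative approximation theorem [18] says that a continuous map between finite complexes that is simplicial on a subcomplex is homotopic, relative to that subcomplex, to a simplicial map on a subdivision leaving the subcomplex intact. We obtain a subdivision $T'\supseteq R$ and a simplicial map $f:T'\to Y$ extending the map on $R$.

Subdivide $T'$ barycentrically and color by dimension, giving color $a$ to the old vertices and color $b$ to the edge midpoints. Send the barycenter of each face to the $f$-image of one of its vertices. This map is simplicial. Use it to interpret the atoms $p_{e,y}$, and make $q$ true at the facets containing the wedge point. Let belief equal knowledge. The subdivided cycles of $R$ witness the formulas $\psi^\ell_0$, so $\varphi$ holds at every $q$-facet.

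*Claim 2: if $\varphi$ is satisfiable on a triangulation $S$ of $X$, then some homomorphic image of $\pi_1(X)$ has finite index in $\pi_1(Y)$.*

Since $S$ is connected, $\mathit{Map}$ holds everywhere and defines a simplicial map $f:S\to Y$. Let $M$ be the set of $a$-vertices of $q$-facets. It is finite and nonempty, and $f$ sends it to $y_0$. For each $x\in M$ and each $\ell$, the formula $\psi^\ell_0$ gives a path from $x$ to a member of $M$ whose image is homotopic to $\ell$ relative to endpoints.

Choose a base point in $M$, and lift $f$ to the connected covering of $Y$ associated with $f_*\pi_1(S)$. The lift sends $M$ to a finite nonempty subset of the fiber over $y_0$. The monodromy of each $\ell$ maps this subset into itself, and therefore permutes it. The walks generate a group acting transitively on the fiber, so this subset is the whole fiber. Hence the index is finite.

*The reduction.* Fix $h$ such that $\pi_1(X)$ has $h$ generators. Given a finite presentation of a group $G_0$, let $G$ be the free product of $m=2h+2$ copies of $G_0$. Compute $Y$ with $\pi_1(Y)\cong G$, and then compute $\varphi$. If $G_0$ is trivial, Claim 1 shows that $\varphi$ is satisfiable.

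Suppose $G_0$ is nontrivial, and let $G'$ have finite index $k$ in $G$. Regard $G$ as the fundamental group of a star of groups with trivial center and edge groups and with $m$ leaves $G_0$. The quotient of its Bass–Serre tree by $G'$ has $k$ central vertices and $mk$ edges. Among its other vertices, let $t_0$ have trivial stabilizer in $G'$ and let $t_1$ have nontrivial stabilizer. Each of the former has degree $|G_0|\ge2$, so $t_0\le mk/2$.

The group $G'$ is a free product of $t_1$ nontrivial groups and a free group of rank $mk-k-t_0-t_1+1$. By Grushko's theorem, the number of generators it needs is at least

$$mk-k-t_0+1\ge kh+1>h.$$

So $G'$ is not an image of $\pi_1(X)$, and Claim 2 shows that $\varphi$ is unsatisfiable. ∎

## 7 Related and Future Work

The semantics and the system FULL are due to Bjorndahl and Sink [1], building on the simplicial models of Goubault, Ledent and Rajsbaum [5]. Their completeness proof makes a relational model proper by taking copies and skewing one agent's relation. Theorem 4.5 takes the place of that step and also controls the topology. Sink [16] has since axiomatized a version of the belief semantics with valuations on vertices.

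Van Ditmarsch, Goubault, Ledent and Rajsbaum [2] consider pseudomanifolds and describe truth on them using common distributed knowledge. Our results show that, for $n\ge3$, individual knowledge already separates manifolds from pseudomanifolds. Goubault, Kniazev, Ledent and Rajsbaum [4] axiomatize several classes of simplicial and semi-simplicial models. They note that their passage to simplicial complexes produces infinite tree-like models and loses the original topology.

Completeness for one prescribed space is modelled on the McKinsey–Tarski theorem [11], although the modalities here are different. Link is analogous to Shehtman's connectedness axiom [15], applied around each vertex. Knowledge and belief with common operators were studied on relational models by Kraus and Lehmann [10]. Apart from its treatment of local connectedness, Proposition 3.2 is the standard finite canonical construction [6].

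Products with finite groups that have no short relations, as in Lemma 4.1, are familiar from Otto's work on modal coverings [13]. Connected sums and handle additions of cross-polytopes were studied by Klee and Novik [9]. Fundamental groups were used to prove undecidability of distributed task solvability in [3, 7]. Claim 2 in Theorem 6.3 adapts the classical finite-index argument for open maps [17].

Two questions remain. Proposition 6.2 shows that common belief on a fixed surface needs further axioms, but we do not know whether that logic is decidable. We also do not know whether, for $n\ge4$, the common knowledge logic of a closed manifold is determined by its fundamental group.
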